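\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\let\epsilon\varepsilon

\title{Maintaining buyer-optimal Walrasian prices up to additive error\\ in almost-linear total time as a matching market tightens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multi-unit matching market with truncated additive valuations that tightens over time: buyers arrive, demands grow and supplies shrink, in an order that is not known in advance. The buyer-optimal Walrasian prices can then only rise. However, one additional unit of demand may move all of them, and so may an arbitrarily fine rounding of the values.

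We give a deterministic online algorithm that keeps every price within $\epsilon W$ of its buyer-optimal Walrasian value, where $W$ bounds the value of an item. For polynomially bounded integer data, it processes $Q$ changes of a market of size $M$ in total time $(M/\epsilon+Q)\,M^{o(1)}$. For fixed $\epsilon$ this is almost linear in the input, whereas reoptimizing after each change can take quadratic time. For $\epsilon=1/W$ the prices are exact. Under the OMv and APSP hypotheses, the factor $1/\epsilon$ is essentially optimal for $\epsilon\ge M^{-1/2}$, and almost-linear time is impossible both for relative error and for changes in both directions. The proof rests on a quantitative form of price monotonicity: if prices overshoot slightly in the right way, few of them have to be raised later.
\end{abstract}

\section{Introduction}\label{sec:intro}
An auctioneer owns $b_i\in\mathbb Z_+$ copies of each \emph{object} $i$ in a finite set $\Omega$. A \emph{buyer} $j\in N$ has use for at most $d_j\ge1$ items and attaches a value $v_{ij}\in\{0,\dots,W\}$ to each copy of $i$. Such valuations are called \emph{truncated additive}. At prices $p\in\mathbb R_+^\Omega$, a \emph{preferred bundle} of $j$ is an integral maximizer of
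\[
\sum_{i\in\Omega}(v_{ij}-p(i))\,x_{ij}\qquad\text{subject to}\qquad \sum_{i\in\Omega}x_{ij}\le d_j,\quad 0\le x_{ij}\le b_i .
\]
An allocation is \emph{stable} if it respects the supplies and gives a preferred bundle to every buyer. Prices with a stable allocation are \emph{competitive}. Eickhoff, McCormick, Peis, Rieken and Vargas Koch~\cite{EMPRV} show that there is a component-wise minimum competitive vector $p^*$, that it is integral, and that it has a stable allocation in which every object of positive price is sold out. These are the \emph{buyer-optimal Walrasian prices}. With unit demands and supplies, they are also the VCG payments~\cite{Leonard}.

\paragraph{Tightening markets.}
A \emph{change} of the market is one of three events: a buyer arrives and reveals her demand and her positive values, the demand of a buyer increases, or the supply of an object decreases. By the monotonicity theorem of~\cite{EMPRV}, no change lowers the price of an object that is still available. Eickhoff et al.\ use this to restart their flow-based auction from the old prices. They also show that a change by one unit can lift all prices from $0$ to $W$, and they close by asking for perturbations after which reoptimization is fast.

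We ask the amortized form of this question. \emph{Can one follow the prices through a whole sequence of changes in about the time needed to solve the final market once?} Let $M$ be the number of objects, buyers and positive values of the final market, and let $Q$ be the number of changes. Solving each intermediate market with an almost-linear flow algorithm~\cite{CKLPPS} takes time $Q\cdot M^{1+o(1)}$. The exact prices may change quadratically often, in very small steps, so some error has to be allowed when $W$ is large.

\paragraph{Rounding the values.}
One might round the values to multiples of $\epsilon W$ and then use a method for small values. This approximates the welfare, but it does not approximate the prices.

\begin{example}\label{ex:round}
Take $W$ objects and $W$ buyers, all supplies and demands being one. Buyer $j$ values object $j$ at $W-1$ and, if $j<W$, object $j+1$ at $W$. The prices $p(j)=j-1$ support the assignment of object $j$ to buyer $j$, and all prices that support it satisfy $p(j+1)\ge p(j)+1$. Hence $p^*(j)=j-1$. If the values $W-1$ are rounded up to $W$, all buyer-optimal prices become zero.
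\end{example}

An algorithm therefore has to notice single units of both demand and value, even if it is only asked for the leading digit of each price.

\subsection{Our contribution}
We answer the question affirmatively for additive error. Suppose that values, supplies and demands are polynomially bounded in $M$. Our algorithm maintains an ascending price vector that differs from $p^*$ by less than $\epsilon W$ on every available object, after every change. It is deterministic and takes total time $(M/\epsilon+Q)M^{o(1)}$ (Theorem~\ref{thm:main}). In particular, it follows all VCG payments of an assignment market up to this error while the bidders arrive. With $\epsilon=1/W$ it maintains the exact prices and the exact optimal welfare in time $(MW+Q)M^{o(1)}$.

The algorithm is described in Section~\ref{sec:algorithm}. It lets prices overshoot, and it gives more overshoot to those that react to smaller amounts of demand. In Section~\ref{sec:few}, we prove that the \emph{number} of overshot prices that must be raised later is bounded by the \emph{total increase} of the equilibrium prices in some nearby markets. This is the main new idea. Section~\ref{sec:local} shows how to raise these prices in time almost proportional to their number. Section~\ref{sec:limits} gives conditional lower bounds which show that the factor $1/\epsilon$, the additive error and the monotonicity of the changes are all needed.

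The algorithm reads the values, so it is not an auction in an oracle model. It maintains prices and no allocation. When the prices are not exact, they need not be competitive themselves.

\subsection{Known results and related work}
Ascending auctions for a fixed market go back to Demange, Gale and Sotomayor~\cite{DGS}. They can be viewed as descent methods for a submodular Lyapunov function~\cite{Ausubel,MSY}. The auction of~\cite{EMPRV} uses one maximum flow computation for each unit price step. Price monotonicity was extended to strong gross substitutes in~\cite{ENPRVV}. Our arguments about submodular functions are in the tradition of Topkis~\cite{Topkis}.

Results of the form ``the whole sequence costs one solve'' are known for unweighted problems. Gallo, Grigoriadis and Tarjan~\cite{GGT} solve a monotone sequence of maximum flow problems within the time bound of the push-relabel method. Bosek, Leniowski, Sankowski and Zych~\cite{BLSZ} maintain a maximum bipartite matching under one-sided arrivals in time $O(M^{3/2})$. Bernstein, Holm and Rotenberg~\cite{BHR} bound the number of reassignments in that problem by charging them to monotone loads, which Buchbinder et al.~\cite{BGHKS} interpret as prices. Our potential function plays a similar role in the weighted setting.

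Dynamic interior point methods maintain the approximate \emph{value} of a minimum cost flow under edge insertions or deletions~\cite{BLS,CKLMP,BCKLMPS}. A price is a difference of two optimal values, and such approximations do not determine it. The closest result known to us is that of Liu~\cite{Liu}. It maintains all distances from a source within a factor $1+\epsilon$ under edge insertions, in almost-linear time if $1/\epsilon$ is suitably subpolynomial. Walrasian prices are distances too, but in the residual graph of an optimal allocation, which keeps changing and which we cannot afford to maintain. Like Liu, we combine the data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg~\cite{CKLMP} with a hierarchy of smaller and smaller subproblems.

We borrow three further techniques. Rebuilding in levels with decreasing slack is familiar from expander pruning~\cite{NSW}. Local flow problems with convex costs and a sink at every vertex are studied as flow diffusions~\cite{FWY}. Excess scaling goes back to Edmonds and Karp~\cite{EK}.

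\section{An online price-raising algorithm}\label{sec:algorithm}
We begin with an outline. The market is translated into a network of bounded degree in which vertex potentials determine the flow, and in which every change adds supply. The algorithm keeps potentials that could route somewhat more than the current supply. It does so on several levels. The first level is expensive to rebuild, and each further level corrects the previous one at fewer vertices. A level is rebuilt only when the next one would need too many corrections.

\begin{theorem}\label{thm:main}
Consider a market with truncated additive valuations that undergoes $Q$ buyer arrivals, demand increases and supply decreases. Suppose that we know a bound $M$ on its final size, and bounds of order $M^{O(1)}$ on the integer values, supplies and demands. Let $W$ be the bound on the values and let $1/W\le\epsilon\le1$. A deterministic online algorithm explicitly maintains non-decreasing integer prices $p$ such that, after every change,
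\[
p^*(i)-\epsilon W<p(i)\le p^*(i)\qquad\text{for all } i\in\Omega \text{ with } b_i>0 .
\]
Its total running time is $(M/\epsilon+Q)\,M^{o(1)}$. For $\epsilon=1/W$ it also maintains the optimal welfare.
\end{theorem}

Running times count arithmetic operations, as in~\cite{CKLMP}. We assume throughout that $M$ exceeds a suitable constant. We write $\wedge$ and $\vee$ for component-wise minimum and maximum, and $s^+=\max\{s,0\}$. A scalar that is added to a vector is added to each coordinate.

\subsection{Structure of buyer-optimal prices}
Welfare maximization is a transportation problem. Its dual is
\[
\min\ \sum_{j}d_j\pi_j+\sum_i b_iq_i\qquad\text{subject to}\qquad \pi_j+q_i\ge v_{ij},\quad \pi,q\ge0 .
\]
By an \emph{optimal dual} we mean an optimal solution with entries in $\{0,\dots,W\}$; one exists by total unimodularity. If $(\pi,q)$ and $(\pi',q')$ are optimal duals, then $(\pi\vee\pi',q\wedge q')$ and $(\pi\wedge\pi',q\vee q')$ are feasible and have the same total objective value, so they are optimal too. Hence there is a largest vector $\pi^*$ among optimal duals. We call $(v_{ij}-\pi_j^*)^+$ the \emph{bid} of $j$ on $i$.

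The dual variables $q_i$ correspond to highest bids. They can exceed $p^*$, because they let a buyer compete with herself; this is the defect of the duplication method observed in~\cite{EMPRV}. A second-price rule repairs it.

\begin{lemma}\label{lem:second}
If $b_i>0$, then $p^*(i)$ is the second highest bid on $i$, or $0$ if there are fewer than two buyers.
\end{lemma}
\begin{proof}
A feasible bundle of $j$ is preferred at $p$ if and only if there is a threshold $\pi_j\ge0$ with
\begin{equation}\label{eq:threshold}
v_{ij}-p(i)>\pi_j\Rightarrow x_{ij}=b_i,\qquad v_{ij}-p(i)<\pi_j\Rightarrow x_{ij}=0,\qquad \pi_j>0\Rightarrow\textstyle\sum_ix_{ij}=d_j .
\end{equation}
One can take the payoff of the worst item if the bundle has $d_j$ items, and $0$ otherwise.

Let $p$ be the vector of second highest bids, $(\pi^*,q)$ an optimal dual and $x$ an optimal allocation. We verify \eqref{eq:threshold} for $\pi^*$. The last two implications follow from complementary slackness and $p\le q$. If $v_{ij}-p(i)>\pi_j^*$, then $q_i>0$ and the dual constraint of no other buyer is tight at $i$. Thus $x_{ij}=b_i$. So $p$ is competitive and $p^*\le p$.

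Conversely, let $x$ be stable at $p^*$ and sell out all objects of positive price. Choose thresholds $\pi_j\in\{0,\dots,W\}$ and put $q_i=\max_j(v_{ij}-\pi_j)^+$. A buyer with $v_{ij}-\pi_j>p^*(i)$ holds all copies of $i$. If $x_{ij}>0$, then $v_{ij}-\pi_j\ge p^*(i)$ and no other buyer exceeds $p^*(i)$, so $\pi_j+q_i=v_{ij}$. If $q_i>0$, then $p^*(i)>0$ or $q_i>p^*(i)$, and in both cases $i$ is sold out. By complementary slackness $(\pi,q)$ is an optimal dual, whence $\pi\le\pi^*$. For $b_i>0$, at most one bid on $i$ therefore exceeds $p^*(i)$.
\end{proof}

It thus suffices to approximate $\pi^*$.

\subsection{Construction of the auxiliary network}
A \emph{network} is a digraph on a set $V$ of at most $n$ vertices, with at most three arcs at each vertex and with costs $c_a\in[0,1]$. In addition there is a root $t\notin V$, and every $u\in V$ has an arc $(u,t)$ of cost $1$. Fix a small $\eta>0$. Potentials $y\in\mathbb R_+^V$, with $y_t=0$, induce the flow
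\[
f_a(y)=\frac1\eta\,(y_u-y_w-c_a)^+\qquad\text{on each arc } a=(u,w).
\]
Let $\partial f(u)$ be the net outflow of $f$ at $u$, and let $F(y)\in\mathbb R^V$ be the vector of net outflows of $f(y)$. For \emph{supplies} $\sigma\in\mathbb R^V$, we call $y\ge0$ \emph{$\sigma$-competitive} if $F(y)\ge\sigma$. The Lyapunov function is
\[
L_\sigma(y)=\frac\eta2\sum_af_a(y)^2-\sigma\cdot y .
\]
Its gradient is $F(y)-\sigma$. It is convex and submodular, since each arc contributes a convex function of a difference of potentials. Comparing arcs one by one gives, for $s\ge0$,
\begin{equation}\label{eq:max}
x\le y+s\ \text{ and }\ x_u=y_u+s\qquad\Longrightarrow\qquad F_u(x)\ge F_u(y).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $y\ge0$ and $s\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The $\sigma$-competitive vectors are closed under $\wedge$ and under adding $s$.
\item There is a least $\sigma$-competitive vector $R_\sigma(y)\ge y$. It satisfies $F_u=\sigma_u$ wherever it exceeds $y$, and it minimizes $L_\sigma$ over $\{x\ge y\}$.
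\item $R_\sigma(y)$ is non-decreasing in $\sigma$ and in $y$, and $R_\sigma(y+s)\le R_\sigma(y)+s$.
\item If $x\ge y$ and $F_u(x)<\sigma_u$ whenever $x_u>y_u$, then $x\le R_\sigma(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:max}. Large constant vectors are competitive, so there is a competitive vector above $y$ of minimum sum, and by (a) it is the least one. If it exceeded $y$ at a vertex $u$ with $F_u>\sigma_u$, we could lower it slightly at $u$; by \eqref{eq:max} this harms no other vertex. Hence it satisfies the optimality conditions for $L_\sigma$ over $\{x\ge y\}$. This proves (b), and (c) follows from (a) and minimality. For (d), suppose that $x-R_\sigma(y)$ has a positive maximum at $u$. Then $x_u>y_u$, while \eqref{eq:max} gives $F_u(x)\ge\sigma_u$.
\end{proof}

We abbreviate $\bar y(\sigma)=R_\sigma(0)$.

The network of a market has a vertex $i$ of supply $-b_i$ for each object. For each positive value $v_{ij}$, the object gets a new \emph{port}, with an arc of cost $0$ to its previous port, or to $i$ if there is none. Buyer $j$ is a directed path with arcs of cost $0$ and one vertex for each of her positive values (at least one vertex). The vertex for $v_{ij}$ has an arc of cost $1-v_{ij}/W$ to the corresponding port. The first vertex of the path is also called $j$ and has supply $d_j$. All other supplies are $0$. Denote these supplies by $\sigma^\circ$. We may take $n=2M$, and we fix an integer $U=n^{O(1)}$ that exceeds all $b_i$ and $d_j$.

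\begin{lemma}\label{lem:round}
If $0<\alpha\le1/(2nW)$ and $\eta\le1/(16n^2UW)$, then $y=\bar y(\sigma^\circ-\alpha)$ satisfies $|W(1-y_j)-\pi_j^*|\le1/8$ for all buyers $j$.
\end{lemma}
\begin{proof}
Put $\sigma=\sigma^\circ-\alpha$ and $f=f(y)$. Flow runs from higher to strictly lower potential, so $f$ is acyclic. A vertex with positive net outflow has $y_u>0$ and therefore $F_u(y)=\sigma_u$. Thus $f_a\le nU$, and $W(y_u-y_w-c_a)\le1/(16n)$ for all arcs $a=(u,w)$.

Call $\theta\in[0,1)$ good if none of the intervals $(Wy_w+\theta,\,Wy_w+\theta+1/(16n)]$ with $w\in V\cup\{t\}$ contains an integer. The other $\theta$ have measure at most $1/8$. For good $\theta$, the vector $Y=\lfloor Wy+\theta\rfloor$ is a solution of
\begin{equation}\label{eq:system}
Y\ge0,\qquad Y_t=0,\qquad Y_u-Y_w\le Wc_a\quad\text{for all }a=(u,w),
\end{equation}
with equality on the arcs that carry flow. Every solution $Y'$ satisfies $\sigma\cdot Y'\le F(y)\cdot Y'\le W\sum_ac_af_a$, and both inequalities are tight for $Y$. Moreover, $0\le\alpha\|Y'\|_1\le1/2$. So $Y$ maximizes $\sigma^\circ\cdot Y$ among the integral solutions and has minimum sum among the maximizers. The maximizers are closed under $\wedge$, so $Y$ is the least one.

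An integral solution of \eqref{eq:system} gives the dual solution $\pi_j=W-Y_j$, $q_i=Y_i$, of value $W\sum_jd_j-\sigma^\circ\cdot Y$. Every optimal dual arises in this way, by copying $W-\pi_j$ along the path of $j$ and $q_i$ to the ports of $i$. Hence $\lfloor Wy_j+\theta\rfloor=W-\pi^*_j$ for all good $\theta$, which implies the claim.
\end{proof}

\subsection{Computation of the prices}
An \emph{update} of a network either increases one supply, or adds one vertex together with its supply and its outgoing arcs. The network starts empty. The network of a tightening market is produced by at most $Q+n$ updates, if the vertices of a new buyer are added in reverse topological order.

\begin{theorem}\label{thm:network}
Let $\epsilon,\alpha\in(0,1]$, $U\ge1$ and $\eta\le\epsilon/(3nU)$. Suppose that these numbers, the costs and the supplies are fractions with numerators and a common denominator of size $n^{O(1)}$, and that the supplies stay in $[-U,U]$. Through $Q$ updates, one can deterministically and explicitly maintain a $\sigma$-competitive vector $y\le\bar y(\sigma+\alpha)+\epsilon$ in total time $(n/\epsilon+Q)\,n^{o(1)}$.
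\end{theorem}

The algorithm uses the following subroutine, which is constructed in Section~\ref{sec:local}. Its parameters are as in Theorem~\ref{thm:network}, and its numerical inputs again have a common denominator $n^{O(1)}$.

\begin{lemma}[Local raising]\label{lem:local}
Let $y\in[0,2]^V$ and $\sigma\in[-U,3U]^V$ be vectors whose entries can be read in time $n^{o(1)}$, and let $\theta\ge n^{-O(1)}$. We are given a budget $B\ge1$ and a list of at most $B$ vertices that includes all $u$ with $F_u(y)<\sigma_u$. In time $B\,n^{o(1)}$ one can deterministically
\begin{itemize}[itemsep=0pt]
\item either find a $(\sigma-\theta)$-competitive $x$ with $y\le x\le R_\sigma(y)$ that differs from $y$ at no more than $B$ vertices,
\item or correctly report that $R_\sigma(y)$ differs from $y$ at more than $B$ vertices.
\end{itemize}
\end{lemma}

We use \emph{scales} $\rho_k=2^{k-K}\cdot2U$ for $k=0,\dots,K$, where $K=O(\log n)$ is the least integer with $\rho_0\le\alpha$. There are $H=\lceil\sqrt{\log n}\,\rceil$ \emph{levels}. With $\beta=\lceil n^{1/H}\rceil$, level $h$ has the budget and the error
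\[
B_h=\beta^{H-h+1},\qquad \delta_h=\epsilon\,(2K+1)^{h-H}.
\]
Note that $B_1\ge n$ and $\delta_1=\epsilon\,n^{-o(1)}\ge\epsilon/n$. Level $h$ consists of vectors $y^{h,0},\dots,y^{h,K}$. The vector $y^{h,K}$ is always the constant $1+\delta_1$. For $k<K$, a table stores the entries in which $y^{h,k}$ differs from its \emph{start vector} $\hat y^{h,k}$, where
\begin{equation}\label{eq:start}
\hat y^{1,k}=0,\qquad \hat y^{h+1,k}=\bigwedge_{l=k}^{K}\big(y^{h,l}+2(K-l)\,\delta_h\big).
\end{equation}
All values at one vertex can be computed from $O(HK)$ table look-ups at that vertex. The added constants in \eqref{eq:start} are the overshoot. They are larger on finer scales.

An \emph{attempt} at level $h$ applies Lemma~\ref{lem:local} for each $k<K$ to the vector $\hat y^{h,k}$, the supplies $\sigma+2\cdot4^{-h}\rho_k$, the tolerance $\theta=4^{-h}\rho_k$ and the budget $B_h$. For $h=1$ the list contains all vertices. For $h>1$ it contains the vertices that were updated since level $h-1$ was built, and the attempt \emph{fails} at once if there were more than $B_h$ such updates. It also fails if one of the calls reports too many vertices. An attempt at level $1$ never fails.

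\begin{algorithm}[h]
\caption{Online Price-Raising Algorithm}
Initially all tables are empty and all levels count as built\;
\ForEach{update}{
 $h\coloneqq H$\;
 \lWhile{the attempt at level $h$ fails}{$h\coloneqq h-1$}
 Store the returned vectors as $y^{h,0},\dots,y^{h,K-1}$\;
 Empty the tables of the levels $h+1,\dots,H$; the levels $h,\dots,H$ count as built now\;
 Report the entries of $y\coloneqq y^{H,0}$ that have changed\;
}
\end{algorithm}

We prove Theorem~\ref{thm:network} in Section~\ref{sec:few}. First we deduce the main result from it.

\paragraph{Future vertices.}
For the analysis, we regard the final network as present from the start and give supply $-U$ to the vertices that have not yet appeared. Then every update is a supply increase. This has no effect on the present vertices. Indeed, a future vertex has no table entries, so by induction on $h$ it has the minimum value in each $\hat y^{h,k}$ and $y^{h,k}$. Its arcs to other vertices of $V$ therefore carry no flow, no arc enters it from a present vertex, and its supply is non-positive in every call. It follows that such a vector is competitive in the final network if and only if it is so in the present one. The vectors $R(\hat y^{h,k})$ of the calls, and $\bar y(\sigma+r)$ for $0\le r\le U$, are thus the same in both networks. As the algorithm is deterministic, it does not matter that updates may depend on its output.

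\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:network} with error $\epsilon/8$, with $\alpha=1/(4nW)$ and $\eta=1/(24n^2UW)$, and with supplies $\sigma^\circ-2\alpha$. (We may first round $\epsilon$ down to a multiple of $1/W$.) Then $\bar y(\sigma^\circ-2\alpha)\le y\le\bar y(\sigma^\circ-\alpha)+\epsilon/8$. By Lemma~\ref{lem:round} and $\epsilon W\ge1$,
\[
\hat\pi_j\coloneqq W(1-y_j)+\epsilon W/4\ \in\ [\pi_j^*,\ \pi_j^*+3\epsilon W/8].
\]
We keep an estimate $\tilde\pi_j$. It is set to $\hat\pi_j$ when $j$ has arrived, and again whenever a change ends with $\hat\pi_j\le\tilde\pi_j-\epsilon W/2$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:round}, the integer $\pi_j^*$ never increases. Hence $\pi_j^*\le\tilde\pi_j<\pi_j^*+\epsilon W$ at all times, and $\tilde\pi_j$ is set $O(1/\epsilon)$ times.

Let $p(i)$ be the second highest of the numbers $(v_{ij}-\tilde\pi_j)^+$, rounded up. Lemma~\ref{lem:second} gives the error bound. These numbers only increase, and they do so $O(M/\epsilon)$ times in total. The two highest ones of an object can be updated in constant time per increase. If $\epsilon=1/W$, then $\pi_j^*=\lfloor\tilde\pi_j\rfloor$, and we can also keep the optimal welfare $\sum_jd_j\pi_j^*+\sum_ib_i\max_j(v_{ij}-\pi^*_j)^+$ up to date.
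\end{proof}

\section{Few prices have to be raised}\label{sec:few}
We show separately that the output is accurate and that attempts rarely fail.

\subsection{The levels are accurate}
\begin{lemma}\label{lem:invariant}
Let $\sigma$ be the supplies at the time when level $h$ was last built. Then for all $k$,
\[
y^{h,k}\text{ is }(\sigma+4^{-h}\rho_k)\text{-competitive}\qquad\text{and}\qquad y^{h,k}\le\bar y(\sigma+\rho_k)+\delta_h .
\]
Moreover, all calls meet the assumptions of Lemma~\ref{lem:local}.
\end{lemma}
\begin{proof}
The constant vector $1+\delta_1$ has net outflow $\delta_1/\eta\ge3U$ everywhere. So it is competitive for all supplies that occur, and it bounds all vectors of the algorithm from above. The supplies $\sigma+\rho_K$ are positive. A vertex of minimum potential can send flow only to $t$, so $\bar y(\sigma+\rho_K)\ge1$. This settles $k=K$.

For $k<K$ and $h=1$, the statement follows from Lemma~\ref{lem:local}. Suppose that it holds for level $h$. By Lemma~\ref{lem:basic}(a), $\hat y^{h+1,k}$ is $(\sigma+4^{-h}\rho_k)$-competitive, and
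\[
\hat y^{h+1,k}\le y^{h,k}+2K\delta_h\le\bar y(\sigma+\rho_k)+\delta_{h+1}.
\]
This covers the case that level $h+1$ is built by emptying its tables. In a later attempt, with supplies $\sigma'\ge\sigma$, only updated vertices can violate the supplies $\sigma'+4^{-h}\rho_k/2$ of the call. The returned vector is $(\sigma'+4^{-h-1}\rho_k)$-competitive. It is at most $\bar y(\sigma'+\rho_k)+\delta_{h+1}$, because that vector lies above $\hat y^{h+1,k}$ and is competitive for the supplies of the call.
\end{proof}

\subsection{Attempts rarely fail}
Monotonicity bounds the total increase of all potentials. It does not bound how many of them move, since each may move very little. The next lemma closes this gap for vectors that overshoot.

\begin{lemma}[Overshoot]\label{lem:overshoot}
Let $\sigma\le\sigma'$, $0<\rho\le\bar\rho$ and $\delta>0$. Let $a$ be $(\sigma+\rho)$-competitive and $b=\bar y(\sigma+\bar\rho)$. Then the set
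\[
C=\big\{u\in V:\ a_u+\delta\le b_u\ \text{ and }\ R_{\sigma'}\big((a+\delta)\wedge b\big)_u>a_u+\delta\big\}
\]
satisfies
\[
\rho\,\delta\,|C|\ \le\ \int_0^{\bar\rho}\big(\|\bar y(\sigma'+r)\|_1-\|\bar y(\sigma+r)\|_1\big)\,dr .
\]
\end{lemma}
\begin{proof}
For $y\ge0$ define
\[
J(y)=L_\sigma(y)-\min_{x\ge y}L_{\sigma'}(x).
\]
We follow $J$ along an increasing chain from $\bar y(\sigma)$ to $b$. Let $y\le y'$ and $x=R_{\sigma'}(y)$. Using first submodularity and then $\sigma\le\sigma'$, we get
\[
\min_{x'\ge y'}L_{\sigma'}(x')-L_{\sigma'}(x)\le L_{\sigma'}(x\vee y')-L_{\sigma'}(x)\le L_{\sigma'}(y')-L_{\sigma'}(x\wedge y')\le L_\sigma(y')-L_\sigma(x\wedge y').
\]
Together with convexity, this yields
\begin{equation}\label{eq:J}
J(y')-J(y)\ \ge\ L_\sigma(x\wedge y')-L_\sigma(y)\ \ge\ (F(y)-\sigma)\cdot\big((x\wedge y')-y\big).
\end{equation}
In particular, $J(y')\ge J(y)$ if $y$ is $\sigma$-competitive.

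For $0\le\tau\le\delta$ let $y^\tau=(a+\tau)\wedge b$. These vectors are $(\sigma+\rho)$-competitive, and they equal $a+\tau$ on $C$. Choose $s>0$ such that $\delta/s$ is an integer and $R_{\sigma'}(y^\delta)\ge a+\delta+s$ on $C$. Since $y^\delta\le y^\tau+(\delta-\tau)$, Lemma~\ref{lem:basic}(c) gives $R_{\sigma'}(y^\tau)\ge a+\tau+s$ on $C$. Hence \eqref{eq:J} shows that $J(y^{\tau+s})-J(y^\tau)\ge\rho s|C|$ for $\tau\le\delta-s$. Summing up and using $\bar y(\sigma)\le y^0$ and $y^\delta\le b$, we obtain
\[
\rho\,\delta\,|C|\le J(b)-J(\bar y(\sigma)).
\]

It remains to evaluate the two ends. Let $\Gamma(\sigma)=-\min_{x\ge0}L_\sigma(x)$. As $\bar y(\sigma')\ge\bar y(\sigma)$, we have $J(\bar y(\sigma))=\Gamma(\sigma')-\Gamma(\sigma)$. For every $x\ge b$,
\[
L_\sigma(b)-L_{\sigma'}(x)\le L_{\sigma+\bar\rho}(b)-L_{\sigma'+\bar\rho}(x)\le\Gamma(\sigma'+\bar\rho)-\Gamma(\sigma+\bar\rho),
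\]
so the right-hand side bounds $J(b)$. Finally, the convex function $r\mapsto\Gamma(\sigma+r)$ has the subgradient $\|\bar y(\sigma+r)\|_1$. Thus $\Gamma(\sigma+\bar\rho)-\Gamma(\sigma)=\int_0^{\bar\rho}\|\bar y(\sigma+r)\|_1\,dr$, and likewise for $\sigma'$.
\end{proof}

We apply this on all scales at once. Define
\[
\Psi(\sigma)=\sum_{l=1}^K\frac1{\rho_l}\int_0^{\rho_l}\|\bar y(\sigma+r)\|_1\,dr .
\]
This quantity never decreases under updates, and $0\le\Psi\le2nK$.

\begin{lemma}\label{lem:count}
Suppose that level $h<H$ was built with supplies $\sigma$, and that an attempt at level $h+1$ is made with supplies $\sigma'$. For $k<K$ put $\nu=4^{-h}\rho_k/2$ and $\hat y=\hat y^{h+1,k}$. Then $R_{\sigma'+\nu}(\hat y)$ differs from $\hat y$ at no more than $4^{h+1}(\Psi(\sigma')-\Psi(\sigma))/\delta_h$ vertices.
\end{lemma}
\begin{proof}
Let $C_l$ be the set of raised vertices at which the index $l\ge k$ attains the minimum in \eqref{eq:start}. The set $C_K$ is empty, since $y^{h,K}$ is always competitive. For $l<K$ put $a=y^{h,l}$, $b=\bar y(\sigma+\rho_{l+1})$ and $s=(2(K-l)-1)\delta_h$. The terms $l$ and $l+1$ in \eqref{eq:start}, together with Lemma~\ref{lem:invariant}, give
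\[
\hat y\le\big((a+\delta_h)\wedge b\big)+s,\qquad\text{while}\qquad \hat y=a+\delta_h+s\ \text{ on }C_l .
\]
So on $C_l$ we have $a+\delta_h\le b$ and, by Lemma~\ref{lem:basic}(c),
\[
R_{\sigma'+\nu}\big((a+\delta_h)\wedge b\big)\ge R_{\sigma'+\nu}(\hat y)-s>a+\delta_h .
\]
Apply Lemma~\ref{lem:overshoot} to $\sigma+\nu\le\sigma'+\nu$, with $\bar\rho=\rho_{l+1}-\nu$ and $\rho=4^{-h}\rho_l-\nu\ge4^{-h-1}\rho_{l+1}$. The integrand is non-negative, so we may extend the range of integration and get
\[
|C_l|\le\frac{4^{h+1}}{\delta_h}\cdot\frac1{\rho_{l+1}}\int_0^{\rho_{l+1}}\big(\|\bar y(\sigma'+r)\|_1-\|\bar y(\sigma+r)\|_1\big)\,dr .
\]
Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Level $H$ is built after every update and $\delta_H=\epsilon$. The output is therefore correct by Lemma~\ref{lem:invariant}.

Consider a failed attempt at level $h+1$. Since level $h$ was built, there have been more than $B_{h+1}$ updates, or $\Psi$ has grown by more than $4^{-h-1}\delta_hB_{h+1}$ by Lemma~\ref{lem:count}. After the failure, level $h$ is built anew. Different failures at level $h+1$ thus refer to disjoint periods, and their number is at most
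\[
\frac1{B_{h+1}}\Big(Q+\frac{2nK\,4^{H}}{\delta_1}\Big)=\frac{(Q+n/\epsilon)\,n^{o(1)}}{B_{h+1}} .
\]
Each of them causes one attempt at level $h$, which takes time $B_hn^{o(1)}=\beta B_{h+1}n^{o(1)}$. In addition there are $Q$ attempts at level $H$, each of time $\beta n^{o(1)}$. Since $\beta$ and $H$ are $n^{o(1)}$, the time bound follows. An entry of $y$ changes only when a table entry of that vertex is written or deleted, so the bound also covers the reports.
\end{proof}

\section{Prices can be raised locally}\label{sec:local}
It remains to prove Lemma~\ref{lem:local}. Call $e_u(x)=\sigma_u-F_u(x)$ the \emph{excess} of $u$. We shrink the largest excess by a constant factor at a time.

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:local}, let $x\in[0,2]^V$ and $n^{-O(1)}\le\rho\le n^{O(1)}$ with $e(x)\le\rho$. Suppose that the set $D=\{u:e_u(x)>0\}$ is given and has at most $B$ elements. In time $B\,n^{o(1)}$ one can find $x'\ge x$ such that $e(x')\le3\rho/4$, and $e_u(x')>0$ whenever $x'_u>x_u$.
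\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Start with $x=y$ and $\rho=3U+6/\eta$. Apply Lemma~\ref{lem:step} and multiply $\rho$ by $3/4$ until $\rho\le\theta$. This takes $O(\log n)$ rounds. By Lemma~\ref{lem:basic}(d), we always have $y\le x\le R_\sigma(y)$. If $e_u(x)>0$, then $x_u<R_\sigma(y)_u$ by \eqref{eq:max}. So $R_\sigma(y)$ differs from $y$ at every vertex that has been raised or has positive excess, and we stop with a report as soon as there are more than $B$ of these. The set $D$ is updated by inspecting the raised vertices and their neighbors.
\end{proof}

For Lemma~\ref{lem:step}, we run an interior point method on a region that grows on demand. It is driven by the following result~\cite[Definition~3.7 and Theorem~3.8]{CKLMP}, which is restated in~\cite[Section~2.2]{Liu}. We fix its quality, step size and accuracy parameters.

\begin{theorem}[Chen, Kyng, Liu, Meierhans, Probst Gutenberg]\label{thm:solver}
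There are $\kappa=n^{-o(1)}\le1$ and a deterministic data structure that keeps a flow $s$ on a graph with $O(n)$ edges. The edges have lengths $\ell_e\in[n^{-O(1)},n^{O(1)}]$ and gradients $|g_e|\le n^{O(1)}$. A \emph{step} has one of two outcomes.
\begin{itemize}[itemsep=0pt]
\item It certifies that $g\cdot\Delta\ge-\frac14\sum_e\ell_e|\Delta_e|$ for all circulations $\Delta$.
\item It adds to $s$ a circulation $\Delta$ with $\sum_e\ell_e|\Delta_e|=\kappa/100$ and $g\cdot\Delta\le-\kappa^2/100$, and reports some edges with their flows. On every other edge, $\ell_es_e$ has changed by at most $\kappa/100$ since the edge was inserted or last reported.
\end{itemize}
Between steps, one may insert edges and reset the length and gradient of the edges just reported. The total time, including a final read-out of $s$, is $n^{o(1)}$ times the number of vertices, edges and steps.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
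We approximate $x^*=R_{\sigma-\rho/2}(x)\le2$ through its flow $f^*=f(x^*)$. For a flow $f$, let $z=\partial f-\sigma+\rho/2$ be its \emph{slack}. The slack $z^*$ of $f^*$ is non-negative and vanishes where $x^*>x$. The slack $z^0$ of $f^0=f(x)$ is at least $-\rho/2$ on $D$ and at least $\rho/2$ elsewhere.

\medskip\noindent\emph{The primal problem.} Let $P(f)=\sum_aP_a(f_a)$, where for $a=(u,w)$
\[
P_a(s)=(c_a-x_u+x_w)^+\,s+\frac\eta2(s-f_a^0)^2 .
\]
On $[0,\infty)$, the convex function $P_a$ has its minimum $0$ at $f^0_a$. With $\lambda=x^*-x$ and $\nu_a=(c_a-x^*_u+x^*_w)^+$, we have
\[
P_a'(f_a^*)=c_a-x_u+x_w+\eta f_a^*=\lambda_u-\lambda_w+\nu_a .
\]
Since $\lambda\cdot z^*=\nu\cdot f^*=0$, every flow with $f\ge-\xi$ and $z\ge-\xi$ satisfies
\begin{equation}\label{eq:strong}
P(f)-P(f^*)=\lambda\cdot z+\nu\cdot f+\frac\eta2\|f-f^*\|_2^2\ \ge\ \frac\eta2\|f-f^*\|_2^2-11n\xi .
\end{equation}
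Here we used $\lambda\le2$, $\nu\le3$, and that there are at most $3n$ arcs. We set
\[
\zeta=\rho/64,\qquad \mu_0=\eta\zeta^2/n^2,\qquad \xi=\mu_0/(11n),\qquad \gamma=\lceil\log n\rceil^3 .
\]

\medskip\noindent\emph{The potential.} We keep a set $X\supseteq D$ of \emph{open} vertices. An arc is \emph{active} if it has an end in $X$; on all other arcs $f=f^0$. Let $Y\subseteq V\setminus X$ be the set of the remaining ends of active arcs. For a parameter $\mu\ge\mu_0$ define
\[
\Phi=\Big(\frac{P(f)-P(f^*)}\mu+1\Big)+\sum_{a\text{ active}}\phi(f_a)+\sum_{u\in X}\phi(z_u)+\sum_{u\in Y}\omega\Big(\frac\gamma\rho(z_u-z_u^0)\Big).
\]
The barrier $\phi$ and the penalty $\omega$ are
\[
\phi(s)=\ln\frac Z{s+\xi}+\frac\xi{s+\xi}\quad(s>-\xi),\qquad
\omega(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|>1,\end{cases}
\]
and $Z=n^{O(1)}$ is sufficiently large. We will keep $z\ge\rho/8$ outside $X$, and all arguments of $\phi$ below $Z-\xi$. Then every term of $\Phi$ is non-negative, the first one by \eqref{eq:strong}, and
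\begin{equation}\label{eq:distance}
\|f-f^*\|_2^2\le2\mu\Phi/\eta .
\end{equation}

We give Theorem~\ref{thm:solver} the active arcs and, for each $u\in X\cup Y$, an edge $(t,u)$ that carries $z_u$. (The initial value of an inserted edge is stored as an offset.) Changes of $(f,z)$ on the active arcs are exactly the circulations of this graph. Up to a constant, $\Phi$ is a sum of terms that each depend on one edge. We assign the length $\sqrt{\eta/\mu}$ to a term $P_a/\mu$, the length $-\phi'(s)$ to a barrier, and the length $\gamma/\rho$ to a penalty. The gradient $g_e$ and the length $\ell_e$ of an edge are the sums of the derivatives and of the lengths of its terms. Since $-\phi'(s)\ge1/(s+\xi)$ and $\omega'$ is $1$-Lipschitz, we have for $\chi\le1/10$
\[
\ell_e(s)\,|s'-s|\le\chi\quad\Longrightarrow\quad |g_e(s')-g_e(s)|\le3\chi\,\ell_e(s)\ \text{ and }\ |\ell_e(s')-\ell_e(s)|\le3\chi\,\ell_e(s),
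\]
and $s'$ lies in the domain of the barrier, if there is one. We reset length and gradient whenever an edge is reported. Along a step, the implication then applies with $\chi=\kappa/50$ relative to the stored values. So a step that adds a circulation lowers $\Phi$ by at least $\kappa^2/200$. After a certificate, the true values satisfy
\begin{equation}\label{eq:centered}
\sum_e\Big(-g_e\Delta_e-\tfrac12\ell_e|\Delta_e|\Big)\le0\qquad\text{for all circulations }\Delta .
\end{equation}

\begin{claim}\label{claim:gap}
If \eqref{eq:centered} holds, then $\Phi=O(|X|\log n+\gamma B)$.
\end{claim}
\begin{proof}
The difference $f^*-f^0$ runs from higher to strictly lower values of $\lambda\ge0$, so it is acyclic. A vertex where it has positive net outflow has $\lambda_u>0$ and thus $z_u^*=0$. That outflow is $-z_u^0\le\rho/2$, and $u\in D$. Hence $f^*-f^0$ decomposes into paths that start in $D$ and have total value at most $B\rho/2$.

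Cut every path at its first vertex outside $X$, and add the resulting paths to $f^0$. Call the result $\tilde f$ and its slack $\tilde z$. On each arc, $\tilde f$ lies between $f^0$ and $f^*$, so $\tilde f\ge0$ and $P(\tilde f)\le P(f^*)$. It equals $f^0$ on inactive arcs. At a vertex of $X$, the same paths start and no additional paths end, so $\tilde z\ge z^*\ge0$ on $X$. Finally, $\sum_{u\in Y}|\tilde z_u-z_u^0|\le B\rho/2$.

We apply \eqref{eq:centered} to $\Delta=(\tilde f,\tilde z)-(f,z)$ and bound the contribution of each term from below.
\begin{itemize}
\item With $r=\sqrt{\eta/\mu}\,|\Delta_a|$, the term $P_a/\mu$ contributes
\[
\frac{P_a(f_a)-P_a(\tilde f_a)}\mu+\frac{r^2-r}2\ \ge\ \frac{P_a(f_a)-P_a(\tilde f_a)}\mu-\frac18 .
\]
\item For a barrier whose argument moves from $s$ to $\tilde s\ge0$, put $r=\xi/(s+\xi)$. Then $-\phi'(s)=(r+r^2)/\xi$ and $\Delta_e-|\Delta_e|/2\ge\xi/2-3(s+\xi)/2$. The contribution is at least
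\[
\frac{r^2}2-r-\frac32\ \ge\ 2r-6\ \ge\ \phi(s)-\ln\frac Z\xi-6 .
\]
\item A penalty whose argument moves from $s$ to $\tilde s$ contributes
\[
\omega'(s)(s-\tilde s)-\tfrac12|s-\tilde s|\ \ge\ \tfrac12\omega(s)-1-\tfrac32|\tilde s| .
\]
\end{itemize}
There are $O(|X|)$ terms, and the numbers $|\tilde s|$ of the penalties add up to at most $\gamma B/2$. As all terms of $\Phi$ are non-negative, the sum gives $\Phi/2\le O(|X|\log n+\gamma B)$.
\end{proof}

\noindent\emph{The method.} Start with $X=D$, and obtain $f$ from $f^0$ by adding $\rho$ on the arc $(u,t)$ for each $u\in D$. Choose $\mu=4^{O(\log n)}\mu_0\ge P(f)$. Then $\Phi=O(B\log n)$. A \emph{stage} sets up the data structure, makes steps until it gets a certificate, and reads out the flow. After the stage with $\mu=\mu_0$ we stop. After any other stage we divide $\mu$ by $4$, which multiplies $\Phi$ by at most $4$.

A vertex $u\in Y$ is opened whenever a report, or the set-up of a stage, shows $z_u<\rho/4$. Between reports, $z_u$ moves by less than $\rho/8$, so $z\ge\rho/8$ holds outside $X$. Opening $u$ resets its edge and inserts $O(1)$ edges. It adds $O(1)$ barriers of value $O(\log n)$ and new penalties of value $0$. Because $z^0_u\ge\rho/2$, it also removes a penalty of at least $\gamma/4-1/2$. Every opening therefore \emph{lowers} $\Phi$, by at least $\gamma/5$.

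By Claim~\ref{claim:gap}, a stage that begins with the set $X$ begins with $\Phi=O(|X|\log n+\gamma B)$. It thus opens $O(|X|\log n/\gamma+B)$ vertices. There are $O(\log n)$ stages, so $|X|=O(B\log n)$ and $\Phi=O(\gamma B)$ throughout. Each stage makes $O(\gamma B/\kappa^2)$ steps, and the total time is $B\,n^{o(1)}$.

We may assume $B\le n$. The bound on $\Phi$ keeps $s+\xi\ge n^{-O(1)}$ in every barrier. By \eqref{eq:distance}, it also bounds all flows and slacks by a polynomial in $n$ and $\log Z$. A step at most doubles $s+\xi$, so by induction the arguments of $\phi$ stay below $Z-\xi$ if $Z$ is a large enough polynomial. Lengths and gradients are then bounded as Theorem~\ref{thm:solver} requires. At the end, \eqref{eq:distance} gives $\|f-f^*\|_\infty\le\zeta$.

\medskip\noindent\emph{From the flow to potentials.} At most four arcs meet a vertex, so $\|z-z^*\|_\infty\le4\zeta$. Let $X'=\{u:z_u\le4\zeta\}\subseteq X$. Outside $X'$ we have $z^*>0$ and hence $x^*=x$. For each arc $a$ with an end in $X'$, let $I_a$ be the interval $[f_a-\zeta,f_a+\zeta]$, rounded outwards to multiples of $\zeta$. Consider the conditions
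\[
x'=x\ \text{ outside }X',\qquad x'\ge x\ \text{ on }X',\qquad f_a(x')\in I_a\ \text{ for these arcs}.
\]
They form a system of $O(|X|)$ difference constraints, and $x^*$ satisfies it. A solution $x'$ is found by one shortest path computation with negative lengths, which takes deterministic almost-linear time~\cite{CKLPPS,BCKLPPSS}. Its entries are integer combinations of the entries of $x$, the costs and $\eta\zeta$. Only $O(\log n)$ values of $\zeta$ occur in the entire algorithm, and they form a geometric sequence, so all potentials keep a common denominator $n^{O(1)}$.

We have $\|f(x')-f^*\|_\infty\le3\zeta$, so $e(x')$ differs from $e(x^*)=\rho/2-z^*$ by at most $12\zeta$ in each entry. This gives $e(x')\le\rho/2+12\zeta\le3\rho/4$. On $X'$ we have $z^*\le8\zeta$ and therefore $e(x')\ge\rho/2-20\zeta>0$.
\end{proof}

\section{Limits of online reoptimization}\label{sec:limits}
The \emph{OMv hypothesis}~\cite{HKNS} states that, for no $c>0$, a Boolean $n\times n$ matrix can be multiplied with $n$ vectors that arrive online in total time $O(n^{3-c})$. The \emph{APSP hypothesis} excludes time $O(n^{3-c})$ for all-pairs shortest paths with polynomially bounded integer weights. By~\cite{VW}, it also excludes this time for deciding whether a weighted tripartite graph has a triangle of weight above a given threshold. Our reductions follow the pattern of Roditty and Zwick~\cite{RZ} for partially dynamic shortest paths.

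\begin{proposition}\label{prop:lower}
Fix $c>0$ and consider markets with unit demands, supplies in $\{0,1\}$ and $Q=O(M)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Fix $0<\gamma\le1/2$. Under OMv, the guarantee of Theorem~\ref{thm:main} for $1/\epsilon=\Theta(M^\gamma)$ cannot be achieved in total time $O((M/\epsilon)^{1-c})$.
\item Under OMv, if supplies may also increase, then exact prices cannot be maintained in total time $O(M^{3/2-c})$, even for $W=3$.
\item Under APSP, for polynomially bounded values and decreasing supplies, the prices cannot be maintained within any finite factor in total time $O(M^{3/2-c})$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each construction we name an assignment and the least prices at which it is stable. Unassigned objects have price zero, so the assignment is optimal. Walrasian prices support every optimal assignment~\cite{GS}, so the named prices are $p^*$.

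(a) Let $A$ be the matrix, $T=\lceil n^{2\gamma}\rceil$, $W=2T+1$ and $\epsilon=1/W$. For each row $i$ there is an object $r_i$ and a buyer $h_i$ who values only $r_i$, at $W$. For each column $k$ there is a buyer $g_k$. She values $r_i$ at $W$ if $A_{ik}=1$, and she values private objects $o_{k,1},\dots,o_{k,2T}$ at $W-1,\dots,W-2T$. We may take $M=\Theta(n^2)$. If $o_{k,\lambda_k}$ is her best remaining private object, assign it to her, and assign $r_i$ to $h_i$. Then
\[
p^*(r_i)=\max\big(\{0\}\cup\{\lambda_k:A_{ik}=1\}\big).
\]
When the $\tau$-th vector $w$ arrives, $\tau\le T$, withdraw private objects so that $\lambda_k=2\tau-1+w_k$. Now $p^*(r_i)=2\tau$ if and only if $(Aw)_i=1$. Starting a new market after every $T$ vectors would solve OMv in time $O(n^2+(n/T)(n^2T)^{1-c})$, which is truly subcubic.

(b) Use the same market with $T=1$. Withdraw or restore $o_{k,1}$ so that $\lambda_k=1+w_k$. All $n$ vectors need $O(n^2)$ changes.

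(c) Let the three parts of the graph be indexed by $\tau,k,i\in\{1,\dots,n\}$, with weights $\alpha_{\tau k},\beta_{ki},\gamma_{i\tau}\in\{0,\dots,R\}$ and threshold $S\in\{0,\dots,3R\}$. Put $W_0=(n+4)(R+1)$ and $\lambda_{\tau k}=\tau(R+1)+\alpha_{\tau k}$. Buyer $g_k$ values a private object $o_{k,\tau}$ at $W_0-\lambda_{\tau k}$, and $r_i$ at $W_0+\beta_{ki}$. Buyer $h_i$ values $r_i$ at $2W_0$, and a new object $s_\tau$ at $2W_0+\gamma_{i\tau}-\tau(R+1)-S$. One further buyer for each $\tau$ values only $s_\tau$, at $W_0$, and receives it. In round $\tau$, the objects $o_{k,\tau'}$ with $\tau'<\tau$ have been withdrawn, $g_k$ receives $o_{k,\tau}$, and $h_i$ receives $r_i$. All payoffs are non-negative, $p^*(r_i)=\max_k(\lambda_{\tau k}+\beta_{ki})$, and
\[
p^*(s_\tau)=\max_{k,i}\,(\alpha_{\tau k}+\beta_{ki}+\gamma_{i\tau}-S)^+ .
\]
An approximation within a finite factor tells whether this price is positive, that is, whether a triangle through $\tau$ has weight above $S$. Since $M=O(n^2)$, the claim follows.
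\end{proof}

\section{Conclusion and outlook}
A single change can move all buyer-optimal prices, but a tightening market cannot do so often by a noticeable amount. We have turned this into a running time. For truncated additive valuations with polynomially bounded data, all prices can be followed up to $\epsilon W$ in total time $(M/\epsilon+Q)M^{o(1)}$.

Several questions remain. The subpolynomial factor is large, and it comes both from the levels and from the min-ratio cycle data structure. We do not know whether polylogarithmic overhead is possible. The proof of Lemma~\ref{lem:overshoot} uses only convexity, submodularity and the comparison rule \eqref{eq:max}, all of which have counterparts for strong gross substitutes. An extension to those valuations would mainly need a replacement for the local flow computation. Finally, it would be interesting to obtain a similar amortized bound for an auctioneer who sees only the buyers' demand at the posted prices.

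\end{document}
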